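\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pr}{\pi_{\mathrm{pr}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\begin{center}
{\Large\textbf{Self-Trained Entropic Optimal Transport for Bayesian Inverse Problems: Sharp Multilevel Complexity without an Oracle}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the multilevel Monte Carlo estimator of Beh, Del Moral and Jasra, which pairs particles from consecutive discretized posteriors by entropic optimal transport. They proved that a mean square error (MSE) of $\delta^2$ costs $O(\delta^{-2})$ for an elliptic inverse problem when an oracle supplies exact couplings. We bound the MSE when the couplings are learned from the same particles that they move, using potentials with one atom per particle. No closeness to the exact couplings, sample splitting or mixing is assumed. Suppose that a solve with error $h^\alpha$ costs $h^{-\zeta}$. With a solve at every particle, the solver cost in dimension $d$ is
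\[
O\big(\delta^{-\max\{2,\ \zeta/\alpha+d/(d+1)\}}\big),
\]
and we prove a matching lower bound for couplings supported on the particles. For the elliptic problem the cost is $O(\delta^{-2})$ in every dimension, training included. Solving at only a subsample of the particles recovers the oracle rates for all $\alpha$ and $\zeta$, for every bounded measurable observable and with dimension-free constants. We also sharpen the oracle bound itself: its entropic term $d\varepsilon\log(1/\varepsilon)$ is replaced by a dimension-free multiple of $\varepsilon$.

\medskip
\noindent\textbf{Keywords:} Multilevel Monte Carlo, Entropic Optimal Transport, Bayesian Inverse Problems, Interacting Particle Systems.
\end{abstract}

\section{Introduction}

Posterior expectations in inverse problems for partial differential equations \cite{stuart} are computed through a numerical solver whose price grows with its accuracy. Multilevel Monte Carlo (MLMC) \cite{giles} shares the work among a hierarchy of solvers so that few accurate solves are needed. Beh, Del Moral and Jasra \cite{bdj} proposed to link the levels by entropic optimal transport (EOT) couplings that are learned from the particles.

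Their complexity theorem concerns an idealized algorithm in which nothing has to be learned. The purpose of this article is to prove such a theorem with the learning step included. We first fix the setting.

\subsection{Discretized posteriors}

Let $\pr$ be a prior on $\X\subseteq\RR^d$. Let $\Phi$ be the exact misfit and $\Phi_l$ the misfit computed at resolution $h_l=2^{-l}$, $l\ge0$. With $\gamma_l=e^{-\Phi_l}$, the posteriors are
\[
\pi(dx)\propto e^{-\Phi(x)}\pr(dx),\qquad \pi_l(dx)\propto\gamma_l(x)\pr(dx).
\]
The goal is to estimate $\pi(\varphi)=\int\varphi\,d\pi$. An evaluation of $\Phi_l$ is called a solve. As in \cite{bdj,mlsmc}, independent samples from $\pi_0$ are available. Such a sample and an evaluation of $\varphi$ are each counted at unit cost.

\subsection{Entropic couplings}

Write $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$. For $\varepsilon>0$, the EOT coupling is the minimizer over $\Pi(\mu,\nu)$ of
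\begin{equation}\label{eq:eot}
\tfrac12\E_\xi\|X-Y\|^2+\varepsilon\,\KL(\xi\|\mu\otimes\nu).
\end{equation}
Its conditional law is proportional to $\exp\{\langle x,y\rangle/\varepsilon\}v(dy)$ for a positive measure $v$, the potential \cite{nutz}. The light Schr\"odinger bridge \cite{lsb} looks for $v$ among Gaussian mixtures. When $\nu$ is carried by finitely many particles, the exact potential is a sum of atoms at those particles \cite{cuturi,pnw}.

\subsection{Related work, contributions and organization}

In \cite{bdj}, $N_l$ particles are moved from level $l-1$ to level $l$ by a kernel $K_l$, and $\widehat\pi_L(\varphi)$ adds the averaged differences between children and parents to the level-zero average. Suppose that $\pi_{l-1}K_l=\pi_l$ exactly. Theorem 3.1 of \cite{bdj} then gives, for Lipschitz $\varphi$,
\begin{equation}\label{eq:bdj}
\E\big[\{\widehat\pi_L(\varphi)-\pi_L(\varphi)\}^2\big]\le\Big(\sum_{l=0}^L\frac{s_l}{\sqrt{N_l}}\Big)^2,
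\end{equation}
where $s_0^2=\Var_{\pi_0}(\varphi)$ and $s_l^2=\|\varphi\|_{\Lip}^2\E_{\pi_{l-1}\otimes K_l}\|X-Y\|^2$. For an elliptic problem and exact EOT couplings with $\varepsilon_l\lesssim h_l^2/\{d\log(1/h_l)\}$, this leads to the cost $O(\delta^{-2})$. The extension to fitted kernels in \cite[Corollary 3.6]{bdj} requires an independent training sample. It keeps the rate if the accumulated Kullback--Leibler error of the fits is $O(h_L^4/d^2)$, and no procedure is shown to reach that accuracy.

The approach has since been applied to filtering \cite{bdj2,zj}. The analysis in \cite{zj} uses sample splitting, assumes propagation of chaos and leaves the fitting error as a parameter. In \cite{mc}, near-identity maps between levels are learned, and weighted or Metropolized estimators are analyzed once the map is frozen. Transport between a particle cloud and its reweighting goes back to the ensemble transform \cite{reich}, which has multilevel \cite{gcr} and entropic \cite{ctdd} versions and is consistent for inverse problems \cite{mtwb}. Those methods move each particle to a barycenter, whereas we sample from the plan, as \cite{bdj} does. We know of no earlier complexity bound for the paired estimator that controls the error of learning its couplings.

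Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item Theorem \ref{thm:mse} extends \eqref{eq:bdj} to couplings that depend on the particles in an arbitrary way. Exactness is replaced by finitely many linear constraints, which the algorithm enforces.
\item Theorem \ref{thm:sharp} finds the exact order of the solver cost when every particle is weighted. For the elliptic problem, Corollary \ref{cor:total} gives $O(\delta^{-2})$ with all operations counted.
\item Corollary \ref{cor:sub} attains the oracle rates in all three MLMC regimes by subsampling the solves. It allows any prior and any bounded measurable observable.
\item Theorem \ref{thm:dimfree} removes the dimension from the entropic part of $s_l$ in \eqref{eq:bdj}, for uniform and Gaussian priors.
\end{enumerate}
The exponents in (iii) are also attained by importance-weighted estimators \cite{mlsmc,sst}; the point here is that they hold for the equally weighted transport estimator with learned couplings. Our potentials are the zero-bandwidth limit of Gaussian mixtures with one component per particle. We prove nothing about mixtures with a fixed number of components.

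Section \ref{sec:method} describes the algorithm and Section \ref{sec:analysis} contains the results. Section \ref{sec:disc} discusses their scope. Proofs not given in the text are in Appendix \ref{app}.

\section{Multilevel Estimation with Self-Trained Couplings}\label{sec:method}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\|U\|_{L^2}=(\E U^2)^{1/2}$, $W_2$ for the quadratic Wasserstein distance and $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$. A Markov kernel $M$ acts on functions by $Mf(x)=\int M(x,dy)f(y)$ and on measures by $\mu M(f)=\mu(Mf)$. Inequalities between measures are setwise. The constant in $a\lesssim b$ does not depend on the level, the horizon, the sample sizes or $\delta$.

\subsection{Transport between a cloud and its reweighting}

The transition to level $l$ uses a weight function $w_l\ge1$ and a Markov kernel $M_l$. In the main case, $w_l$ is a constant multiple of $\gamma_l/\gamma_{l-1}$, and $M_l$ is the identity or a few Metropolis--Hastings steps for $\pi_l$.

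Let $X_{l-1}^1,\dots,X_{l-1}^N$ be the current cloud, with $N=N_{l-1}$. We evaluate $w_l$ on a uniformly chosen set $S_l\subseteq[N]$ of size $n_l$ and form the probability vector
\begin{equation}\label{eq:q}
q_l(j)\propto1+\frac N{n_l}\mathbf 1\{j\in S_l\}\{w_l(X_{l-1}^j)-1\},\qquad j\in[N].
\end{equation}
For $n_l=N$ these are the self-normalized weights of \cite{bdj}. For $n_l<N$ they are random weights in the sense of \cite{fpr}; compare also \cite{pb}. A stochastic matrix $P_l$ on $[N]$ is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac1N\sum_{i=1}^NP_l(i,j)=q_l(j),\qquad j\in[N].
\end{equation}

\begin{algorithm}[htbp]
\caption{Multilevel estimation with self-trained transport}\label{alg}
\begin{algorithmic}[1]
\Require horizon $L$, sample sizes $N_0\ge\dots\ge N_L\ge1$, subsample sizes $1\le n_l\le N_{l-1}$
\State draw $X_0^1,\dots,X_0^{N_0}$ independently from $\pi_0$
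\For{$l=1,\dots,L$}
\State draw $S_l$ and compute $q_l$ in \eqref{eq:q}
\State fit an admissible matrix $P_l$, using anything generated so far
\State draw parents $a_l(1),\dots,a_l(N_l)$ uniformly from $[N_{l-1}]$ without replacement
\State independently for each $i\in[N_l]$, draw $j\sim P_l(a_l(i),\cdot)$ and then $X_l^i\sim M_l(X_{l-1}^j,\cdot)$
\EndFor
\State \Return $\widehat\pi_L(\varphi)$ in \eqref{eq:est}
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} returns the paired estimator of \cite{bdj},
\begin{equation}\label{eq:est}
\widehat\pi_L(\varphi)=\frac1{N_0}\sum_{i=1}^{N_0}\varphi(X_0^i)+\sum_{l=1}^L\widehat D_l,\qquad
\widehat D_l=\frac1{N_l}\sum_{i=1}^{N_l}\big\{\varphi(X_l^i)-\varphi(X_{l-1}^{a_l(i)})\big\}.
\end{equation}
If the fit ignores the labels of the particles, the cloud is exchangeable, and line 5 is equivalent in law to keeping the first $N_l$ particles as in \cite{bdj}.

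We now define the \emph{entropic fit} for line 4. Fix a measurable map $F:\X\to[-1,1]^{d_F}$, which is the identity unless stated otherwise, and put $c_{ij}=\|F(X_{l-1}^i)-F(X_{l-1}^j)\|^2$. For $\theta\in\RR^N$ and $\varepsilon=\varepsilon_l$, let
\begin{equation}\label{eq:loss}
P^\theta(i,j)\propto e^{\theta_j-c_{ij}/(2\varepsilon)},\qquad
\mathcal L(\theta)=\frac1N\sum_{i}\log\sum_je^{\theta_j-c_{ij}/(2\varepsilon)}-\sum_jq_l(j)\theta_j .
\end{equation}
The loss is convex, and $\nabla\mathcal L(\theta)=0$ is condition \eqref{eq:adm}. It has a minimizer $\theta^\star$, and $P^{\theta^\star}/N$ solves \eqref{eq:eot} for the cost $c_{ij}$ between the uniform law and $q_l$ \cite{cuturi,nutz}. The entropic fit is $P_l=P^{\theta^\star}$.

To relate this to \cite{bdj}, take $n_l=N$ and distinct particles. Consider the Gaussian mixture with means $X_{l-1}^j$, covariances $\sigma^2I_d$ and weights proportional to $\exp\{\theta_j-\|X_{l-1}^j\|^2/(2\varepsilon)\}$. As $\sigma\to0$, its training loss \cite[(2)]{bdj} tends to $\mathcal L(\theta)$, up to terms free of $\theta$, and its kernel tends to $P^\theta$.

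\subsection{Inexact and minibatch fits}\label{sec:mini}

Any stochastic matrix $P'$ can be made admissible. Let $q'=N^{-1}\sum_iP'(i,\cdot)$. Propose $j\sim P'(i,\cdot)$ and keep it with probability $\min\{1,q_l(j)/q'(j)\}$. Otherwise draw $j$ with probability proportional to $(q_l-q')_+$. The resulting column marginal is $\min(q_l,q')+(q_l-q')_+=q_l$, and on average a fraction $\|q_l-q'\|_{\TV}$ of the proposals is replaced. We call this the \emph{repair} of $P'$. It is a one-sided form of the rounding in \cite{awr}.

For $n_l=N$ and a divisor $m_l$ of $N$, the \emph{minibatch fit} (compare \cite{fatras}) splits $[N]$ uniformly at random into blocks of size $m_l$. On each block it minimizes, to a given tolerance, the loss \eqref{eq:loss} formed from the particles of the block and their renormalized weights. It then repairs the resulting block-diagonal matrix.

\section{Mathematical Analysis}\label{sec:analysis}

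The results are arranged as follows.
\begin{itemize}
\item Section \ref{sec:mse} bounds the MSE of Algorithm \ref{alg} for every admissible fit.
\item Section \ref{sec:misfit} estimates the transport cost of the learned couplings and deduces the complexity.
\item Section \ref{sec:exact} returns to the exact entropic couplings and sharpens \eqref{eq:bdj}.
\end{itemize}
The first step needs only the following assumption.
\begin{enumerate}[label=(H\arabic*),ref=(H\arabic*),leftmargin=3.2em,series=hyp]
\item\label{H1} There are $b_l\ge0$ with $\Lambda:=\prod_{l\ge1}(1+b_l)<\infty$ such that $1\le w_l\le1+b_l$, and $\pi_l(f)=\pi_{l-1}(w_lM_lf)/\pi_{l-1}(w_l)$ for all bounded measurable $f$.
\end{enumerate}

\subsection{MSE under learned couplings}\label{sec:mse}

Let $\eta_l$ be the empirical measure of the level-$l$ cloud, and $\eta_l^S$ that of $\{X_{l-1}^j:j\in S_l\}$. With $u_l=w_l-1$, the reweighted cloud $\nu_l=\sum_jq_l(j)\delta_{X_{l-1}^j}$ satisfies
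\begin{equation}\label{eq:nu}
\nu_l(f)=\frac{\eta_{l-1}(f)+\eta_l^S(u_lf)}{1+\eta_l^S(u_l)}.
\end{equation}
Let $\F_l$ be generated by all draws up to and including the level-$l$ cloud, and $\F_l^-$ by $\F_{l-1}$ together with lines 3 and 4 at level $l$. Two draws without replacement from a list of numbers have nonpositive covariance, and the children are independent given their parents. With \eqref{eq:adm}, this gives two sampling facts.
\begin{enumerate}[label=(S\arabic*),ref=(S\arabic*),leftmargin=3.2em]
\item\label{S1} Given $\F_{l-1}$, $\eta_l^S(f)$ has mean $\eta_{l-1}(f)$ and variance at most $\eta_{l-1}(f^2)/n_l$.
\item\label{S2} Given $\F_l^-$, the parent--child pairs have a common law with marginals $\eta_{l-1}$ and $\nu_lM_l$. The average of a function over the pairs has variance at most $1/N_l$ times its second moment under that law.
\end{enumerate}
Put $\hat s_0^2=\Var_{\pi_0}(\varphi)$ and
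\[
\hat s_l=\big\|\varphi(X_l^1)-\varphi(X_{l-1}^{a_l(1)})\big\|_{L^2},\qquad
\bar s_l^2=\Var_{\pi_{l-1}}(M_l\varphi-\varphi),\qquad
\rho_l=\sum_{k=0}^l\frac1{N_k}+\sum_{k=1}^l\frac{b_k^2}{n_k}.
\]
In the next bound, the first term is the sampling error of the pairs. The other two account for learning from a finite cloud. No term compares the fit with an exact coupling.

\begin{theo}\label{thm:mse}
Assume \ref{H1}. For any admissible fits and any bounded measurable $\varphi$, with $\omega=\sup\varphi-\inf\varphi$,
\[
\|\widehat\pi_L(\varphi)-\pi_L(\varphi)\|_{L^2}\le
\Big(\sum_{l=0}^L\frac{\hat s_l^2}{N_l}\Big)^{1/2}
+(1+\log\Lambda)\,\omega\Big(\sum_{l=1}^L\frac{b_l^2}{n_l}\Big)^{1/2}
+\Lambda^2\sum_{l=1}^L(\bar s_l+2\omega b_l)\sqrt{\rho_{l-1}}.
\]
\end{theo}

\begin{proof}
Let $U_0=(\eta_0-\pi_0)(\varphi)$ and $U_l=\widehat D_l-\{\nu_l(M_l\varphi)-\eta_{l-1}(\varphi)\}$. By \ref{S2}, these are martingale differences with $\E U_l^2\le\hat s_l^2/N_l$. Their sum gives the first term.

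Fix $l\ge1$. Abbreviate $\eta=\eta_{l-1}$, $\eta^S=\eta_l^S$, $\mu=\pi_{l-1}$, $u=u_l$, $\psi=M_l\varphi$ and $\bar\psi=\psi-\eta(\psi)$. For a probability measure $\lambda$ put $G(\lambda)=\Cov_\lambda(u,\psi)/\{1+\lambda(u)\}$. By \eqref{eq:nu} and \ref{H1},
\[
\nu_l(\psi)-\eta(\psi)=\frac{\eta^S(u\bar\psi)}{1+\eta^S(u)},\qquad \pi_l(\varphi)-\mu(\psi)=G(\mu).
\]
Hence $\widehat D_l-(\pi_l-\pi_{l-1})(\varphi)=U_l+U_l'+R_l+R_l'$, where
\begin{gather*}
U_l'=\frac{(\eta^S-\eta)(u\bar\psi)}{1+\eta(u)},\qquad
R_l=-\frac{\eta^S(u\bar\psi)}{1+\eta^S(u)}\cdot\frac{(\eta^S-\eta)(u)}{1+\eta(u)},\\
R_l'=(\eta-\mu)(\psi-\varphi)+G(\eta)-G(\mu).
\end{gather*}
By \ref{S1}, the $U_l'$ are martingale differences with $\|U_l'\|_{L^2}\le\omega b_l/\sqrt{n_l}$. The first fraction in $R_l$ is at most $\omega b_l/(1+b_l)\le\omega\log(1+b_l)$ in absolute value. Thus $\sum_l\|R_l\|_{L^2}\le\omega\log\Lambda\,\max_lb_l/\sqrt{n_l}$. These two estimates give the second term.

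Finally, direct expansion shows that
\[
\{1+\eta(u)\}\{G(\eta)-G(\mu)\}=(\eta-\mu)\big(u\{\psi-\pi_l(\varphi)\}\big)-\eta(u)\,(\eta-\mu)(\psi).
\]
Lemma \ref{lem:cloud} gives $\|(\eta-\mu)(f)\|_{L^2}\le\Lambda^2\{\rho_{l-1}\Var_\mu(f)\}^{1/2}$ for deterministic $f$. Therefore $\|R_l'\|_{L^2}\le\Lambda^2(\bar s_l+2\omega b_l)\sqrt{\rho_{l-1}}$, which gives the third term.
\end{proof}

The oracle algorithm is the case $w_l=1$, $P_l=I$, $M_l=K_l$. There $b_l=0$, $\Lambda=1$ and $\hat s_l,\bar s_l\le s_l$. If $N_{l-1}\ge2N_l$ for all $l$, then $\rho_{l-1}\le1/N_l$, and Theorem \ref{thm:mse} returns \eqref{eq:bdj} up to a factor of four.

\subsection{Complexity for uniformly convergent misfits}\label{sec:misfit}

We use two assumptions on the problem and one on the tuning.
\begin{enumerate}[resume*=hyp]
\item\label{H2} For some $\alpha,\zeta,c_\Phi>0$, $\sup_\X|\Phi_l-\Phi|\le c_\Phi h_l^\alpha$, and a level-$l$ solve costs $h_l^{-\zeta}$.
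\item\label{H3} $\X=[-1,1]^d$, $\pr$ is uniform, and $0\le\Phi_0\le\Phi^*$.
\item\label{H4} $0<\varepsilon_l\le1$ and $\varepsilon_l\log(2/\varepsilon_l)\lesssim h_l^{2\alpha}$. The kernel $M_l$ leaves $\pi_l$ invariant, costs $O(h_l^{-\zeta})$ to sample, and satisfies $\varsigma_l:=\int\pi_l(dx)M_l(x,dy)\|x-y\|^2\lesssim h_l^{2\alpha}$.
\end{enumerate}
Assumption (A2) of \cite{bdj} implies \ref{H2}--\ref{H3} with $\alpha=1$, and the elliptic problem there has $\zeta=1$. No continuity of $\Phi_l$ is required. Assumption \ref{H4} allows $M_l$ to be the identity.

Under \ref{H2} we take $w_l=\exp\{(1+2^\alpha)c_\Phi h_l^\alpha\}\gamma_l/\gamma_{l-1}$. For invariant $M_l$, \ref{H1} then holds with $b_l\lesssim h_l^\alpha$. The constant factor cancels when $n_l=N_{l-1}$. Up to a constant, the \emph{solver cost} in all the cases below is
\[
\mathcal C=N_0+\sum_{l=1}^Ln_lh_l^{-\zeta}.
\]

We need the cost of transporting a cloud onto its reweighting. A comparison with the posteriors through the triangle inequality leaves a term of order at least $N^{-2/d}$, which does not decrease with $b_l$. The following deterministic lemma avoids this loss by relaying the displaced mass through the cloud in short steps.

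\begin{lem}\label{lem:relay}
Let $\mu,\nu,\lambda$ be probability measures on $[-1,1]^d$. Suppose that $|\nu-\mu|\le b\mu$ for some $b>0$, and that $\lambda$ has a density in $[1/\kappa,\kappa]$ with respect to the uniform law. Then
\[
W_2^2(\mu,\nu)\le C(d,\kappa)\,b\,\{b+W_2(\mu,\lambda)\}.
\]
\end{lem}

The clouds of Algorithm \ref{alg} are dependent and may contain repeated points. Nevertheless they are close to such a $\lambda$, whichever admissible fits produced them.

\begin{lem}\label{lem:cost}
Assume \ref{H2}--\ref{H4} and $n_k=N_{k-1}$ for all $k$. For any admissible fits,
\[
\E\,W_2^2(\eta_{l-1},\nu_l)\lesssim h_l^{2\alpha}+h_l^\alpha\rho_{l-1}^{1/d}.
\]
\end{lem}

The first term is the oracle rate and the second is due to the spacing of the particles. The next theorem shows that both matter.

\begin{theo}\label{thm:sharp}
Fix $d,\alpha,\zeta,c_\Phi,\Phi^*$, let $n_l=N_{l-1}$ for all $l$, and put
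\[
e_\star=\max\Big\{2,\ \frac\zeta\alpha+\frac d{d+1}\Big\}.
\]
The following hold for all sufficiently small $\delta$.
\begin{enumerate}[label=(\roman*)]
\item Assume \ref{H2}--\ref{H4} and use the entropic fit. There are $L$ and $N_0,\dots,N_L$ such that $\E[\{\widehat\pi_L(\varphi)-\pi(\varphi)\}^2]\le\|\varphi\|_{\Lip}^2\delta^2$ for every Lipschitz $\varphi$, and $\mathcal C\lesssim\delta^{-e_\star}$.
\item Let each $M_l$ be the identity, and use any admissible fits that do not depend on $\varphi$. Suppose that $L$ and $N_0,\dots,N_L$ give $\E[\{\widehat\pi_L(\varphi)-\pi(\varphi)\}^2]\le\delta^2$ for every problem satisfying \ref{H2}--\ref{H3} and every coordinate function $\varphi$. Then $\mathcal C\gtrsim\delta^{-e_\star}$.
\end{enumerate}
\end{theo}

Thus the learned algorithm has cost $O(\delta^{-2})$ exactly when $\zeta/\alpha\le1+1/(d+1)$, with no logarithm at the threshold. The oracle analysis suggests the larger range $\zeta/\alpha<2$. The elliptic problem, with $\zeta=\alpha$, is below the threshold in every dimension. The geometry of the coupling is used here, since the crude estimate $\hat s_l^2\lesssim h_l^\alpha$ would give only $O(\delta^{-2}\log^2\delta)$.

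For this problem the training can also be paid for. We count arithmetic operations, elementary functions and uniform random numbers at unit cost.

\begin{cor}\label{cor:total}
Assume \ref{H2}--\ref{H4}, $\zeta\le\alpha$ and $\log(1/\varepsilon_l)\lesssim l$. Use $n_l=N_{l-1}$ and the minibatch fit with tolerance $h_l^{4\alpha}$, where $m_l$ is the largest power of two not exceeding $h_l^{-\alpha/4}$. Then an MSE of at most $\|\varphi\|_{\Lip}^2\delta^2$, for every Lipschitz $\varphi$, is attained at total cost $O(\delta^{-2})$, including solves, training and sampling.
\end{cor}

Above the threshold, the obstruction is the number of particles needed at the fine levels. Particles are cheap if most of them receive no solve, and this restores the oracle rates.

\begin{cor}\label{cor:sub}
Assume \ref{H2} and \ref{H4}, with $M_l$ the identity and an arbitrary prior. Let $\varphi:\X\to[-1,1]$ be measurable, and use the entropic fit with $F=\varphi$. There are $L$, $N_l$ and $n_l$ for which the MSE is at most $\delta^2$, $\sum_lN_l\lesssim\delta^{-2}$, and
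\[
\mathcal C\lesssim
\begin{cases}
\delta^{-2},&\zeta<2\alpha,\\
\delta^{-2}\log^2\delta,&\zeta=2\alpha,\\
\delta^{-\zeta/\alpha},&\zeta>2\alpha.
\end{cases}
\]
The constants depend only on $\alpha,\zeta,c_\Phi$ and the constant in \ref{H4}. The same holds if $P_l$ is the repair of the identity matrix, and then the total cost obeys the same bound.
\end{cor}

The last sentence shows that, with subsampling, the exponent no longer depends on the geometry. In contrast to \cite[Corollary 3.4]{bdj}, the bound has no factor $e^{\Phi^*}$ and covers posterior probabilities. For an indicator $\varphi$, every exact coupling has level variance at least $|\Delta|-\Delta^2$, where $\Delta=(\pi_l-\pi_{l-1})(\varphi)$. The variance rate $h_l^{2\alpha}$ used in \cite{bdj} is therefore not available for such observables in general.

\subsection{A dimension-free bound for exact entropic couplings}\label{sec:exact}

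The quantity $s_l$ in \eqref{eq:bdj} adds up the entropic noise of all $d$ coordinates. Lemma 3.5 of \cite{bdj} bounds this contribution by $O(d\varepsilon\log(1/\varepsilon))$. The logarithm can be removed \cite{ms,zj}, but the transport cost itself grows with $d$. We show that a scalar observable does not feel this growth.
\begin{enumerate}[resume*=hyp]
\item\label{H5} $\pr$ is a product of one-dimensional laws, each Gaussian or uniform on a compact interval.
\end{enumerate}

\begin{theo}\label{thm:dimfree}
Assume \ref{H5}. Let $\xi$ be the EOT coupling, with any $\varepsilon>0$, of two laws $\mu,\nu$ of finite relative entropy with respect to $\pr$. For every Lipschitz $\varphi$,
\[
\E_\xi|\varphi(Y)-\varphi(X)|^2\le\|\varphi\|_{\Lip}^2\Big[192\,W_2^2(\mu,\nu)+8\varepsilon\big\{1+\KL(\mu\|\pr)+\KL(\nu\|\pr)\big\}\Big].
\]
\end{theo}

By Minkowski's inequality, \eqref{eq:bdj} holds with any upper bounds $s_l^2$ on the level variances, so the right-hand side above may be used. In the setting of \cite[Section 3.2]{bdj}, $\KL(\pi_l\|\pr)\le\Phi^*$, and $W_2^2(\pi_{l-1},\pi_l)\lesssim h_l^2$ by \cite[Lemma 3.3]{bdj}. Hence $\varepsilon_l\lesssim h_l^2$ suffices for level variances $O(h_l^2)$, uniformly in $d$.

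The order in $\varepsilon$ cannot be improved. If $\mu=\nu=\pr$ is standard Gaussian and $\varphi(x)=x_1$, the left-hand side is asymptotic to $\varepsilon$ as $\varepsilon\to0$. The transport cost in this example is asymptotic to $d\varepsilon$.

\section{Discussion}\label{sec:disc}

Training on the particles themselves is what makes the constraint \eqref{eq:adm} available. Once it holds, the conditional mean of each transport step is an importance-sampling correction, whatever the fit. A poor fit then increases $\hat s_l$ but causes no persistent bias. The dimension enters the exponent through the spacing of the particles; by Theorem \ref{thm:dimfree}, entropic regularization of the posteriors carries no such penalty.

Several questions remain. Assumption \ref{H2} is uniform in the parameter, so the learned results do not cover the Darcy and Navier--Stokes examples of \cite{bdj}, although their priors satisfy \ref{H5}. The kernels $M_l$ may not be adapted to the cloud. The constant $\Lambda$ grows as the observation noise decreases, so our bounds do not explain the gains reported in \cite{bdj} when the weights degenerate. We have not tested the algorithm numerically.

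\appendix
\section{Proofs for Section \ref{sec:analysis}}\label{app}

We write $t_l=h_l^\alpha$, $\chi=\zeta/\alpha$ and $p=d/(d+1)$. In the upper bounds, $L$ is the least level with $t_L\le\delta$, so that $t_l\gtrsim\delta$ for $l\le L$. By \ref{H2}, $|\log(d\pi_L/d\pi)|\le2c_\Phi t_L$, so the discretization bias is $O(\omega\delta)$. It is enough to obtain an MSE of $O(\delta^2)$ and then rescale $\delta$.

We begin with two auxiliary lemmas. The first adapts the standard martingale argument for unnormalized particle measures \cite{dm}.

\begin{lem}\label{lem:cloud}
Assume \ref{H1}. For any admissible fits and bounded measurable $f$,
\[
\E[(\eta_l-\pi_l)(f)^2]\le\Lambda^4\rho_l\Var_{\pi_l}(f).
\]
If $f\ge0$ and $l\ge1$, then also $\E\nu_l(f)\le\Lambda\,\pi_{l-1}(w_lf)/\pi_{l-1}(w_l)$.
\end{lem}

\begin{proof}
Let $z_k=\pi_{k-1}(w_k)$ and $\mathcal Q_kg=w_kM_kg/z_k$, so that $\pi_{k-1}\mathcal Q_k=\pi_k$. Put $A_0=1$ and
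\[
A_k=\prod_{j=1}^k\frac{1+\eta_j^S(u_j)}{z_j}\in[1/\Lambda,\Lambda].
\]
By \eqref{eq:nu} and \ref{S1}, $\E[A_k\nu_k(g)\mid\F_{k-1}]=A_{k-1}\eta_{k-1}(w_kg)/z_k$. With \ref{S2} and induction,
\[
\E[A_k\eta_k(g)]=\pi_k(g),\qquad \E[A_k\nu_k(g)]=\pi_{k-1}(w_kg)/z_k .
\]
This proves the second claim.

For the first, assume $\pi_l(f)=0$ and put $f_k=\mathcal Q_{k+1}\cdots\mathcal Q_lf$. Jensen's inequality gives $\pi_{k-1}(f_{k-1}^2)\le(1+b_k)\pi_k(f_k^2)$, so $\pi_k(f_k^2)\le\Lambda\pi_l(f^2)$. We have
\[
A_l\eta_l(f)=\eta_0(f_0)+\sum_{k=1}^l\Big\{\frac{A_{k-1}}{z_k}(\eta_k^S-\eta_{k-1})(u_kM_kf_k)+A_k(\eta_k-\nu_kM_k)(f_k)\Big\}.
\]
The terms are martingale differences for $\F_0\subseteq\F_1^-\subseteq\F_1\subseteq\cdots$. The initial term has second moment $\pi_0(f_0^2)/N_0$. By \ref{S1}, \ref{S2} and $z_k^{-2}\le w_k/z_k$, the two terms at level $k$ have second moments at most
\[
\frac{\Lambda b_k^2}{n_k}\E[A_{k-1}\eta_{k-1}(\mathcal Q_k(f_k^2))]=\frac{\Lambda b_k^2}{n_k}\pi_k(f_k^2),\qquad
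\frac\Lambda{N_k}\E[A_k\nu_kM_k(f_k^2)]=\frac\Lambda{N_k}\pi_k(f_k^2).
\]
Summing gives $\E[A_l^2\eta_l(f)^2]\le\Lambda^2\rho_l\pi_l(f^2)$. Since $A_l\ge1/\Lambda$, the claim follows.
\end{proof}

The second is the block approximation of \cite{cdps}, used as in \cite[Lemma 3.5]{bdj}. The \emph{cost} of a stochastic matrix $P$ is $N^{-1}\sum_{ij}P(i,j)c_{ij}$.

\begin{lem}\label{lem:excess}
Let $W^2$ be the least cost of an admissible matrix. For $\varepsilon\le1$, the entropic fit has cost at most $2W^2+d_F\,\varepsilon\{11+\log(1/\varepsilon)\}$.
\end{lem}

\begin{proof}
Cut $[-1,1]^{d_F}$ into at most $(3/\sqrt\varepsilon)^{d_F}$ cells of side at most $\sqrt\varepsilon$. Draw $(i,j)$ from an optimal plan. Then redraw each index independently from its marginal, conditioned on its cell. This preserves the marginals and gives a plan of cost at most $2W^2+8d_F\varepsilon$. Its mutual information is at most the logarithm of the number of cells. Comparing it with the minimizer of \eqref{eq:eot} gives the claim.
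\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:relay}]
Put $\mu'=\mu+(\nu-\mu)/b$, a probability measure with $\mu'\le2\mu$. Let $\Gamma$ be an optimal coupling of $(\mu,\lambda)$, let $r=W_2(\mu,\lambda)$, and let $A=2^{d+1}\kappa^2$. If $Ab+r>1$, the maximal coupling gives $W_2^2(\mu,\nu)\le2db\le2db(Ab+r)$. Otherwise put $J=\lfloor1/(Ab+r)\rfloor\ge1$.

\emph{A random chain.} Draw $Z_0\sim\mu$ and $Z_J\sim\mu'$ independently. Attach to them partners $Y_0$ and $Y_J$, drawn independently from the conditional laws of $\Gamma$. The laws of $Y_0$ and $Y_J$ are at most $2\lambda$. For $0<j<J$, set $Y_j=(1-j/J)Y_0+(j/J)Y_J$. One of the two coefficients is at least $1/2$. Conditioning on the other endpoint shows that $Y_j$ has density at most $2^{d+1}\kappa$ with respect to the uniform law, so its law is at most $A\lambda$. Draw $Z_j$ from the conditional law of $\Gamma$ given its second coordinate $Y_j$.

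For every $0\le j\le J$, the law of $(Z_j,Y_j)$ is now at most $A\Gamma$. Therefore
\[
\mathrm{Law}(Z_j)\le A\mu,\qquad \E\|Z_{j+1}-Z_j\|^2\le6Ar^2+12d/J^2\quad(j<J).
\]

\emph{The coupling.} Since $AbJ\le1$, the measure $\mu-b\sum_{j<J}\mathrm{Law}(Z_j)$ is nonnegative. Place it on the diagonal and add $b\sum_{j<J}\mathrm{Law}(Z_j,Z_{j+1})$. The first marginal is $\mu$. The second telescopes to $\mu+b(\mu'-\mu)=\nu$. The transport cost is at most
\[
6AbJr^2+12db/J\le6Abr+24db(Ab+r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
Write $\eta=\eta_{l-1}$ and $\rho=\rho_{l-1}$.

\emph{Mass of a set.} For $k<l$ put $e_k=1/(\rho N_k)$ and $\sigma_k=(1+e_k)(1+b_k)$, with $b_0=0$. Then $\sum_ke_k\le1$ and $\prod_k\sigma_k\le e\Lambda$. By Maclaurin's inequality, a product of $n$ draws without replacement from a nonnegative list has expectation at most the $n$th power of the mean of the list. Hence, for $0\le g\le1/\rho$ and $k\ge1$,
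\[
\E\big[e^{\pm\eta_k(g)}\mid\F_k^-\big]\le\big\{\nu_kM_k(e^{\pm g/N_k})\big\}^{N_k}\le\exp\big\{\pm\sigma_k^{\pm1}\eta_{k-1}(M_kg)\big\}.
\]
The second step uses $e^x-1\le x(1+x)$ and $1-e^{-x}\ge x/(1+x)$ on $[0,1]$, together with
\begin{equation}\label{eq:ratio}
(1+b_k)^{-1}\eta_{k-1}\le\nu_k\le(1+b_k)\eta_{k-1}.
\end{equation}
At $k=0$ the same estimate holds with $\pi_0(g)$ in place of $\eta_{k-1}(M_kg)$.

Start from $g=\mathbf 1_Q/(e\Lambda\rho)$, for a measurable set $Q$, and iterate down to level zero. All the functions that appear stay in $[0,1/\rho]$. By \ref{H1}, the measure $\pi_0M_1\cdots M_{l-1}$ is within a factor $\Lambda$ of $\pi_{l-1}$. In turn, $\pi_{l-1}$ is within a factor $\Lambda e^{\Phi^*}$ of $\pr$. With $\kappa_0=\Lambda^3e^{1+\Phi^*}$ we obtain $\E e^{\pm\eta(g)}\le\exp\{\pm\kappa_0^{\pm1}\pr(g)\}$.

Set $\kappa=2\kappa_0$, and call $Q$ \emph{good} if $\eta(Q)/\pr(Q)\in[1/\kappa,\kappa]$. Markov's inequality gives
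\begin{equation}\label{eq:good}
\PP(Q\text{ is not good})\le2\exp\{-c\,\pr(Q)/\rho\},\qquad c=1/(e\Lambda\kappa).
\end{equation}

\emph{A nearby density.} Start from $\X$, which is good, and split a dyadic cube whenever all its $2^d$ children are good. A good cube contains a particle, so its volume is bounded below and the procedure stops. It yields a partition into good cubes $Q$. The measure $\lambda=\sum_Q\eta(Q)\pr(\cdot\mid Q)$ has density in $[1/\kappa,\kappa]$.

Couple $\eta$ and $\lambda$ within each cube. A cube of generation $j$ has squared diameter $4d\,4^{-j}$, and it belongs to the partition only if one of its children is not good. By \eqref{eq:good},
\[
\E W_2^2(\eta,\lambda)\le4d\kappa\,2^{d+1}\sum_{j\ge0}4^{-j}\exp\{-c\,2^{-(j+1)d}/\rho\}\lesssim\rho^{2/d}.
\]
By \eqref{eq:ratio}, $|\nu_l-\eta|\le b_l\eta$. Lemma \ref{lem:relay} and Jensen's inequality complete the proof.
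\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $\|\varphi\|_{\Lip}\le1$. Lemma \ref{lem:cloud} gives $\E\nu_l\le\Lambda\pi_l$, and we also have $\pi_{l-1}\le\Lambda\pi_l$. Thus, for any admissible fit,
\begin{equation}\label{eq:shat}
\hat s_l^2\le2\,\E[\text{cost of }P_l]+2\Lambda\varsigma_l,\qquad \bar s_l^2\le\Lambda\varsigma_l\lesssim t_l^2 .
\end{equation}
Choose
\[
N_l=\big\lceil\delta^{-2}t_l^{7/4}+\delta^{-1-p}t_l\big\rceil .
\]
The expression inside the ceiling is bounded below. From one level to the next it decreases by a factor between $2^\alpha$ and $2^{7\alpha/4}$. Hence $\rho_l\lesssim1/N_l$ and $N_{l-1}\lesssim N_l$. By Lemmas \ref{lem:cost} and \ref{lem:excess}, $\hat s_l^2\lesssim t_l^2+t_lN_l^{-1/d}$. Moreover,
\[
\sum_{l\le L}\frac{t_l}{\sqrt{N_l}}\le\delta\sum_{l\le L}t_l^{1/8}\lesssim\delta,\qquad
\sum_{l\le L}t_lN_l^{-1-1/d}\le\delta^2\sum_{l\le L}(\delta/t_l)^{1/d}\lesssim\delta^2 .
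\]
Each term in Theorem \ref{thm:mse} is therefore $O(\delta)$.

For the cost, use $t_l^{-\chi}\lesssim\delta^{2-e_\star}t_l^{p-2}$ and $1/2\le p<1$ to get
\[
\mathcal C\lesssim\delta^{2-e_\star}\sum_{l=0}^L\big(\delta^{-2}t_l^{p-1/4}+\delta^{-1-p}t_l^{p-1}\big)\lesssim\delta^{-e_\star}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
If $\Phi_l=\Phi_{l-1}$, then $P_l$ is doubly stochastic and $\widehat D_l$ is a martingale difference. The problem with all misfits zero therefore forces $1/(3N_0)\le\delta^2$. It remains to prove that $\mathcal C\gtrsim\delta^{-\chi-p}$.

\emph{The problem.} Put $\tau=12\delta\le1/2$, and let $\ell$ be the largest level with $c_\Phi t_\ell\ge2\tau$. For small $\delta$ we have $\ell\ge1$ and $t_\ell\lesssim\delta$. Take $\Phi(x)=-\log(1+\tau x_1)$, with $\Phi_l=0$ for $l<\ell$ and $\Phi_l=\Phi$ for $l\ge\ell$. This satisfies \ref{H2}--\ref{H3}, and $\pi(x_1)=4\delta$. If $L<\ell$, the estimator of $\pi(x_1)$ has mean zero, which is impossible. So $L\ge\ell$.

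Write $N=N_{\ell-1}$, $\eta=\eta_{\ell-1}$, $\nu=\nu_\ell$ and $r=N^{-1/d}$. Since $\mathcal C\ge Nt_\ell^{-\chi}$, it suffices to show that $N\gtrsim\delta^{-p}$. We may assume $N\tau\le1/2$. For every function $f$,
\begin{equation}\label{eq:tilt}
(\nu-\eta)(f)=\frac{\tau\,\Cov_\eta(x_1,f)}{1+\tau\eta(x_1)}.
\end{equation}
The estimator of $\pi(x_1)$ has mean $\E(\nu-\eta)(x_1)$, which must be at least $3\delta=\tau/4$. Hence $\E\Var_\eta(x_1)\ge1/8$. As this variance is at most one,
\begin{equation}\label{eq:spread}
\PP\{\Var_\eta(x_1)\ge1/16\}\ge1/16 .
\end{equation}

\emph{Occupied sites.} Let $g\ge0$ be a function on $\X^k$ that vanishes whenever two arguments coincide. Only distinct indices contribute to $\eta_l^{\otimes k}(g)$. The probability that $k$ given distinct indices are all chosen as parents is at most $(N_l/N_{l-1})^k$. For $1\le l<\ell$, it follows that
\[
\E[\eta_l^{\otimes k}(g)\mid\F_l^-]\le N_{l-1}^{-k}\sum_{i_1,\dots,i_k}\ \sum_{j_1,\dots,j_k}\ \prod_{s=1}^kP_l(i_s,j_s)\,g(X_{l-1}^{j_1},\dots,X_{l-1}^{j_k})=\eta_{l-1}^{\otimes k}(g),
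\]
because the columns of $P_l$ sum to one. Thus $\E\eta^{\otimes k}(g)\le\pr^{\otimes k}(g)$.

\emph{Paths through the cloud.} We use a path-counting argument of the kind found in Euclidean first-passage percolation \cite{hn}. A path is a sequence $z_0,\dots,z_k$ of distinct atoms of $\eta$, and its energy is $\sum_s\|z_s-z_{s-1}\|^2$. For $c_0\in(0,1]$, call the path \emph{cheap} if its energy is at most $c_0kr^2$.

Apply the last bound with $k+1$ arguments to the function $\exp\{k-\text{energy}/(c_0r^2)\}$, restricted to distinct points. Gaussian integration and $Nr^d=1$ show that the expected number of cheap paths with $k$ edges is at most $N(ec_0^{d/2})^k$. If $k\ge1/(32r)$, then $N\le(32k)^d$. Choose $c_0=c_0(d)$ so small that
\[
\sum_{k\ge1}(32k)^d(ec_0^{d/2})^k\le1/32 .
\]
By \eqref{eq:spread}, there is an event $\Omega_0$ of probability at least $1/32$ on which $\Var_\eta(x_1)\ge1/16$ and no path with $k\ge1/(32r)$ edges is cheap.

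Work on $\Omega_0$, and consider a path between atoms $x,x'$ with $\|x-x'\|\ge1/32$. If $k\le\|x-x'\|/r$, its energy is at least $\|x-x'\|^2/k\ge r\|x-x'\|$. Otherwise it is not cheap, and its energy is at least $c_0r\|x-x'\|$. Let $\mathsf d(x,x')$ be the least energy of a path from $x$ to $x'$; this is a metric on the atoms. We have shown that $\|x-x'\|\le1/32+\mathsf d(x,x')/(c_0r)$ for all atoms. Consequently $f(x)=\min_{x'}\{x_1'+\mathsf d(x,x')/(c_0r)\}$ satisfies
\[
|f(x)-x_1|\le1/32,\qquad c_0r\,|f(x)-f(x')|\le\|x-x'\|^2 .
\]
The first property gives $\Cov_\eta(x_1,f)\ge1/32$. By \eqref{eq:tilt}, $(\nu-\eta)(f)\ge\tau/48$.

\emph{Rounding noise.} Let $\lambda_i=\sum_jP_\ell(i,j)\delta_{X_{\ell-1}^j}$, and let $v_i$ be the trace of its covariance matrix. For any set $A$ we have $\sum_i\lambda_i(A)=N\nu(A)$. The number $N\eta(A)$ is an integer, and $N|(\nu-\eta)(A)|\le N\tau\le1/2$ by \eqref{eq:tilt}. The distance to $\mathbb Z$ is subadditive, so
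\[
\sum_i\lambda_i(A)\{1-\lambda_i(A)\}\ge\tfrac12\sum_i\mathrm{dist}(\lambda_i(A),\mathbb Z)\ge\tfrac N2|(\nu-\eta)(A)|.
\]
If $Y,Y'$ are independent with law $\lambda_i$, the second property of $f$ gives
\[
v_i=\tfrac12\E\|Y-Y'\|^2\ge\tfrac{c_0r}2\E|f(Y)-f(Y')|=c_0r\int_\RR\lambda_i(f>s)\{1-\lambda_i(f>s)\}\,ds .
\]
Combining the two displays, on $\Omega_0$ we have $\sum_iv_i\ge\frac12c_0rN(\nu-\eta)(f)\ge c_0rN\tau/96$.

\emph{Conclusion.} The corrections after level $\ell$ are martingale differences. So the MSE is at least the expected variance of $\widehat D_\ell$ given $\F_\ell^-$ and the parents. Summing over the $d$ coordinate functions,
\[
d\delta^2\ge\frac1{N_\ell N}\E\sum_{i=1}^Nv_i\gtrsim\frac{r\tau}N=12\,\delta N^{-1-1/d}.
\]
Hence $N\gtrsim\delta^{-p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:total}]
Let $\|\varphi\|_{\Lip}\le1$, and let $N_l$ be the least power of two that is at least $\delta^{-2}t_l^{1+1/(16d)}$. For small $\delta$, the block size $m=m_l$ divides $N=N_{l-1}$, and $\rho_{l-1}\lesssim1/N\le1/m$.

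\emph{Cost of the plan.} Let $P^\star$ be the block-diagonal matrix of exact minimizers, $q^\star$ its column marginal, and $P'$ the matrix actually computed. A block is a uniform sample of size $m$ from the cloud. It can be regarded as one further step of Algorithm \ref{alg} with $w=1$ and with identity $P$ and $M$. The proof of Lemma \ref{lem:cost} thus applies to it, with $\rho_{l-1}+1/m$ in place of $\rho$. By Lemma \ref{lem:excess}, the expected cost of $P^\star$ is $O(t_l^2+t_lm^{-1/d})$.

On a single block, \eqref{eq:adm} and \eqref{eq:loss} give
\[
\KL(P^{\theta^\star}/m\,\|\,P^\theta/m)=\mathcal L(\theta)-\mathcal L(\theta^\star)\le t_l^4 .
\]
By Pinsker's inequality, $\|P^\star/N-P'/N\|_{\TV}\le t_l^2$. Let $\bar w_B$ and $\bar w$ be the means of $w_l$ over a block $B$ and over the cloud. Then $\sum_{j\in B}|q_l(j)-q^\star(j)|=(m/N)|\bar w_B/\bar w-1|$, so $\E\|q_l-q^\star\|_{\TV}\le b_l/\sqrt m$. Since $c_{ij}\le4d$, the repaired matrix satisfies
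\[
\E[\text{cost of }P_l]\le\E[\text{cost of }P^\star]+4d\big(2t_l^2+b_l/\sqrt m\big)\lesssim t_l^{1+1/(8d)} .
\]
By \eqref{eq:shat}, $\sum_l\hat s_l^2/N_l\lesssim\delta^2$. Also $\sum_lt_l/\sqrt{N_l}\lesssim\delta$, so Theorem \ref{thm:mse} gives an MSE of $O(\delta^2)$.

\emph{Operations.} Blocks of size one need no fit, so let $m\ge2$. We use the following guarantee \cite[Theorem 2.4]{bubeck}: for a convex function with absolute value at most $H$ on a Euclidean ball of $\RR^m$, $T$ steps of the ellipsoid method reach the minimum over the ball to within $2He^{-T/(2m^2)}$. Here each step takes $O(m^2)$ operations.

Comparing two columns in \eqref{eq:adm} gives $|\theta_j^\star-\theta_{j'}^\star|\le\log(1+b_l)+2d/\varepsilon_l$. The loss is unchanged by adding a constant to $\theta$. So a centered ball of radius $O(\sqrt m/\varepsilon_l)$ contains a minimizer, and $H\lesssim m/\varepsilon_l$ on it. Hence $T\lesssim m^2l$ steps suffice. This amounts to $O(m^3l)=O(t_l^{-1})$ operations per particle.

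Computing $q'$ and sampling take $O(m)$ operations per particle, using an alias table for the replacement law. The solves and $M_l$ cost $O(t_l^{-1})$ per particle because $\chi\le1$. The total is $O(\sum_lN_lt_l^{-1})=O(\delta^{-2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sub}]
By \eqref{eq:q}, $q_l(j)\ge1/\{N_{l-1}(1+b_l)\}$. So $q_l$ is within $b_l$ of the uniform law in total variation, and the repair of the identity has cost at most $4b_l$. By Lemma \ref{lem:excess} with $d_F=1$, both fits satisfy $\hat s_l^2\lesssim t_l$. Also $\bar s_l=0$. With $\Sigma=\sum_{k=1}^Lt_k^{1-\chi/2}$, take
\[
N_l=\lceil\delta^{-2}t_l^{1/2}\rceil,\qquad n_l=\min\big\{N_{l-1},\lceil\delta^{-2}\Sigma\,t_l^{1+\chi/2}\rceil\big\}.
\]
Then $\sum_lt_l/N_l\lesssim\delta^2$, $\sum_lt_l^2/n_l\lesssim\delta^2$ and $\rho_{l-1}\lesssim\delta^2t_l^{-1/2}$. Each term in Theorem \ref{thm:mse} is therefore $O(\delta)$. Finally, $\mathcal C\lesssim\delta^{-2}(1+\Sigma^2)+\delta^{-\chi}$, which gives the three cases. Sampling from the repair of the identity takes $O(N_{l-1})$ operations at level $l$.
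\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimfree}]
Let $\|\varphi\|_{\Lip}=1$ and $D=\varphi(Y)-\varphi(X)$. We compare $\xi$ with the EOT coupling $R$ of $\pr$ with itself. This is the product of the one-dimensional couplings. By existence and uniqueness of the potentials \cite{nutz} and by symmetry,
\[
R(dx,dy)=\exp\big[\{\langle x,y\rangle-\psi(x)-\psi(y)\}/\varepsilon\big]\pr(dx)\pr(dy),
\]
where $\psi$ is a sum of functions of one coordinate. The marginal constraint makes $\psi$ a log-partition function, so $\nabla^2\psi(x)=\Cov_R(Y\mid X=x)/\varepsilon\succeq0$.

\emph{The bound $\nabla^2\psi\preceq47I_d$.} It suffices to treat one coordinate, and by scaling we may take $\varepsilon=1$. For a Gaussian of variance $\sigma^2$, $R$ is Gaussian with correlation $S\in(0,1)$ determined by $\sigma^2(1-S^2)=S$. Then $\psi''=S\le1$. For an interval $I$ of length less than one, $\psi''\le1/4$.

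Now let $I$ have length at least one, and put $k(s)=e^{-s^2/2}$ and $c_k=\int_\RR k(s)\,ds=\int_\RR s^2k(s)\,ds$. The conditional density of $Y$ is $a(x)a(y)k(x-y)$, where $a$ is positive and continuous on $I$ and $1/a(x)=\int_Ia(z)k(z-x)\,dz$. Let $a$ attain its maximum $A$ at $x_0$. For $y\in I$ with $|y-x_0|\le1$, the Cauchy--Schwarz inequality gives
\[
a(y)^{-2}\le\frac1A\int_Ia(z)\frac{k(z-y)^2}{k(z-x_0)}\,dz\le c_ke^{(y-x_0)^2}\le c_ke .
\]
These points $y$ fill a set of length at least one. Hence $1/A\ge e^{-1/2}(c_ke)^{-1/2}$, that is, $A^2\le c_ke^2$. It follows that $\psi''\le A^2c_k\le c_k^2e^2<47$.

\emph{Concentration under $R$.} Given $(X,Y)$, draw $Z\sim\mathcal N((X+Y)/2,\varepsilon I_d/4)$. This is the midpoint of the Brownian bridge; a similar augmentation underlies the proximal sampler \cite{lst}. With $\Psi=\psi+\|\cdot\|^2/2$, the joint law is
\[
\bar R(dx,dz,dy)\propto\exp\big[\{2\langle x+y,z\rangle-2\|z\|^2-\Psi(x)-\Psi(y)\}/\varepsilon\big]\pr(dx)\,dz\,\pr(dy).
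\]
Given $Z$, the variables $X$ and $Y$ are independent, with a common law that is $\varepsilon^{-1}$-strongly log-concave. Under such a law, a centered $1$-Lipschitz function $g$ satisfies $\E e^{sg}\le e^{\varepsilon s^2/2}$ for all real $s$ \cite{bgl}. Therefore $\E_Re^{sD}\le e^{\varepsilon s^2}$. Averaging over $s\sim\mathcal N(0,1/(4\varepsilon))$ gives $\E_Re^{D^2/(8\varepsilon)}\le\sqrt2$. By the variational formula for relative entropy,
\begin{equation}\label{eq:dv}
\E_\xi D^2\le8\varepsilon\{\KL(\xi\|R)+\log\sqrt2\}.
\end{equation}

\emph{Entropy of $\xi$.} The laws $\mu,\nu$ have finite second moments, and $\psi$ grows at most quadratically. On $\Pi(\mu,\nu)$, the functional $\varepsilon\KL(\cdot\|R)$ thus differs from \eqref{eq:eot} by a finite constant. So $\xi$ minimizes it, and it suffices to find one good competitor.

Let $T(x,dz)$ be the law of $Z$ given $X=x$ under $\bar R$. It is an exponential family with natural parameter $2x/\varepsilon$ and log-partition function $\Psi(x)/\varepsilon$. Since $\nabla^2\Psi\preceq48I_d$,
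\[
\KL\big(T(x',\cdot)\|T(x,\cdot)\big)=\frac{\Psi(x)-\Psi(x')-\langle\nabla\Psi(x'),x-x'\rangle}\varepsilon\le\frac{24}\varepsilon\|x-x'\|^2 .
\]
Draw $(X,X')$ from an optimal coupling for $W_2(\mu,\nu)$, and then $Z\sim T(X',\cdot)$. Finally draw $Y$ from the conditional law of $X'$ given $Z$, independently of $(X,X')$ given $Z$. Then $X\sim\mu$ and $Y\sim\nu$.

The chain rule splits the relative entropy of $(X,Z,Y)$ with respect to $\bar R$ into three terms. The term for $X$ is $\KL(\mu\|\pr)$. By convexity and the last display, the term for $Z$ given $X$ is at most $24W_2^2(\mu,\nu)/\varepsilon$. By the symmetry of $\bar R$, the term for $Y$ given $(X,Z)$ equals $\KL(\nu\|\pr)-\KL(\nu T\|\pr T)$. Discarding $Z$ can only decrease relative entropy, so
\[
\KL(\xi\|R)\le\KL(\mu\|\pr)+\KL(\nu\|\pr)+\frac{24}\varepsilon W_2^2(\mu,\nu).
\]
Substituting this in \eqref{eq:dv} proves the theorem.
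\end{proof}

\end{document}
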